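\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Dir}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tfit}{t_{\mathrm{fit}}}
\newcommand{\tcold}{t_{\mathrm{cold}}}

\title{Matching Mixing Time Bounds for the Original BART Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian Additive Regression Trees (BART) is fitted by a Markov chain whose mixing is observed to deteriorate as the number of data points $n$ grows. Existing theory treats substitutes for this chain: a single tree, for which the mixing time is exponential in $n$, or an ensemble whose leaf values are integrated out. We analyze the backfitting sampler itself, with its cyclic scan, leaf values, random noise variance and all four tree moves. For discrete features, any fixed number $M\ge2$ of trees and every regression function, the mixing time after burn-in is $n^{\kappa}$ up to logarithmic factors, where $\kappa\ge1$ is an explicit combinatorial exponent. The burn-in is also polynomial, so a second tree already removes the exponential bottleneck. For almost every regression function the mixing time, burn-in included, is linear in $n$ up to logarithms. For models with interactions, however, $\kappa$ can be arbitrarily large, and the slow mixing is visible in the sampled regression functions. We give examples in which more trees, more chains, data-adaptive proposals and exact initialization each fail to repair it.
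\end{abstract}

\section{Introduction}

Bayesian Additive Regression Trees (BART) \citep{cgm10} models a regression function as a sum of decision trees. It is widely used because it predicts well and supplies credible intervals. Both the predictions and the intervals are computed by Markov chain Monte Carlo (MCMC), so they describe the posterior only if the chain has mixed. This paper determines how the time needed for mixing depends on the number of data points.

\subsection{Prior Work on the Mixing of BART}

\citet{ronen22} proved that a single tree, updated by Grow and Prune moves on a discrete feature space, has mixing time $\exp(\Omega(n))$. Their simulations indicated that BART also slows down with $n$, but did not show the same bottleneck. They left open the sum of trees, the Change and Swap moves, the random variance, and mixing at the level of regression functions. As remedies they suggested data-adaptive proposals, better initialization and more chains. \citet{kim25} obtained upper and lower bounds for a single dyadic tree in one dimension.

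The closest work is \citet{tan24}. They study a sum of trees on a discrete feature space, but change the sampler: the leaf values of all trees are integrated out of the acceptance ratio, the tree to update is chosen at random, and the variance is fixed. For this finite chain they prove hitting time lower bounds, including $\Omega(n^{1/2})$ for additive models with few trees. For additive models they also prove upper bounds, which are constant in $n$ when there are enough trees. We use their observation that the posterior concentrates on unbiased ensembles with the fewest degrees of freedom.

Several other ideas below have precedents. The barrier $H$ is the critical height of \citet{holley88}. Slow diffusion along non-identified directions was studied for other samplers by \citet{kamatani14} and \citet{beskos18}. We use path arguments \citep{diaconis91}, weak Poincar\'e inequalities \citep{rockner01}, the Hermite analysis of Gaussian Gibbs samplers \citep{amit96}, and a comparison of scan orders in the spirit of \citet{chlebicka25}. We prove the versions that we need.

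\subsection{BART and its simplified versions}

Table~\ref{tab} compares the samplers. The main difference is that BART updates each tree given the \emph{leaf values} of the others. Signal can therefore pass between trees only in steps of size $n^{-1/2}$, and the tree structures alone do not form a Markov chain.

\begin{table}[h]
\centering
\caption{Samplers analyzed on a fixed discrete feature space.}\label{tab}
\smallskip
\begin{tabular}{lllll}
\toprule
 & Trees & Leaves of other trees & Scan & Variance\\
\midrule
\citet{ronen22} & $1$ & none & none & fixed\\
\citet{tan24} & $M$ & integrated out & random & fixed\\
BART (this paper) & $M\ge2$ & conditioned on & cyclic & sampled\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}

\begin{enumerate}
\item \textbf{Matching bounds.} We find the exponent of the mixing time after burn-in, for every regression function, every $M\geq 2$ and every move set containing Grow and Prune. We also bound the burn-in polynomially (Theorem~\ref{thm:main}). To our knowledge these are the first matching bounds for the BART sampler.
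\item \textbf{The value of the exponent.} It equals $1$ for almost every regression function. With Grow and Prune moves it exceeds the corresponding exponent of the marginalized sampler by exactly $1$ (Theorem~\ref{thm:value}).
\item \textbf{Slow mixing of the regression function.} No power of $n$ suffices for all regression functions. Each of the suggested remedies fails on an explicit example (Theorems~\ref{thm:pool} and~\ref{thm:any}).
\end{enumerate}

\section{Preliminaries}

\subsection{The Bayesian model specification}

\paragraph{Parameter space:}
Features lie in $\cX=\{1,\dots,m\}^d$, which has $N=m^d\ge2$ cells. A tree $T$ splits $\cX$ recursively along coordinates into $|T|$ nonempty leaves, so there are finitely many trees. Let $V(T)\subseteq\R^{\cX}$ be the space of functions that are constant on its leaves. For an \emph{ensemble} $E=(T_1,\dots,T_M)$ put
\[
G_E=\prod_jV(T_j),\qquad |E|=\sum_j|T_j|,\qquad V(E)=\sum_jV(T_j),\qquad \df(E)=\dim V(E).
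\]
A state is a triple $(E,g,\sigma^2)$ with $g=(g_1,\dots,g_M)\in G_E$, and its regression function is $f=\sum_jg_j$. The leaf values $\Theta\in\R^{|E|}$ serve as coordinates on $G_E$. For functions, and tuples of functions, $|\cdot|$ is the supremum norm.

\paragraph{Priors and likelihood:}
The trees are independent, and every tree has positive prior probability. Leaf values are independent $\mathcal N(0,\tau^2)$, and $\sigma^2$ is inverse Gamma with parameters $a,b>0$. The likelihood is $y_i\sim\mathcal N(f(x_i),\sigma^2)$. The grid, the hyperparameters and $M\ge2$ do not depend on $n$.

\subsection{Sampling from the BART posterior}

One \emph{sweep} applies kernels $P_0,P_1,\dots,P_M$ in order. The kernel $P_0$ draws $\sigma^2$ from its full conditional. For $j\ge1$, the kernel $P_j$ fixes $\sigma^2$ and the other trees with their leaf values. It proposes $T'\sim q(T_j,\cdot)$ and applies the Metropolis--Hastings filter with $g_j$ integrated out. It then draws $g_j$ from its full conditional.

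The proposal $q$ is any fixed kernel that gives positive probability to all Grow and Prune moves and has $q_0:=\min_Tq(T,T)>0$. This includes the usual mixture of \textbf{Grow}, \textbf{Prune}, \textbf{Change} and \textbf{Swap}, in which Change may redraw the current rule and an impossible move leaves the tree unchanged. We write $E\sim E'$ if the ensembles differ in one tree and $q$ allows that change in both directions.

\section{Matching Mixing Time Bounds}\label{sec:main}

\paragraph{Notation on probabilities:}
The data are i.i.d., the feature law $\nu$ has full support, $\Ex y^2<\infty$, and $\Ex\Var(y\mid x)>0$. Let $f_0(x)=\Ex(y\mid x)$, $\eps=n^{-1/2}$ and $L=\log n$. Write $n_x$ and $\bar y(x)$ for the cell counts and cell means, and $\mathrm{SS}$ for the within-cell sum of squares. All results hold for large $n$ on the event
\begin{equation}\label{eq:data}
\max_x|n_x/n-\nu(x)|\le R\eps,\qquad|\bar y-f_0|\le R\eps,\qquad R^{-1}\le \mathrm{SS}/n\le R .
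\end{equation}
Its probability is as close to $1$ as we wish when the constant $R\ge|f_0|$ and $n$ are large. Constants $c,C>0$ may depend on everything except $n$ and the data. We write $X\asymp Y$ for equality up to such constants, and $X\lesssim Y$ for $X\le CL^CY$.

Let $\pi$ be the posterior and $Q$ the kernel of a sweep. For a set $\mathcal S$ of initial states, define
\[
t_{\rm mix}(\mathcal S)=\min\Big\{t:\ \sup_{X\in\mathcal S}\|Q^t(X,\cdot)-\pi\|_{\rm TV}\le\tfrac14\Big\}.
\]
Since leaf values are unbounded, the initial states must be restricted. Let $\tcold$ be the mixing time over states with $|g|\le L$ and $|f-f_0|\le R$. These include the \emph{default start}, in which all trees are trivial and $g=0$. Call a state \emph{fitted} if $|g|\le L$ and $|f-f_0|\le L\eps$, and let $\tfit$ be the mixing time over fitted states. This is what we mean by the mixing time after burn-in. Neither definition restricts the tree structures in any other way.

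\paragraph{Fibres and flats:}
The \emph{fibre} of $E$ is the affine space $F_E=\{g\in G_E:\sum_jg_j=f_0\}$. Call $E$ \emph{unbiased} if $F_E\neq\emptyset$, in which case $\dim F_E=|E|-\df(E)$. Fix an unbiased $E_*$ with the smallest value $\df_*$ of $\df$, and put $\rho=\eps^{-\df_*}$. A \emph{flat} is a nonempty intersection of fibres in $(\R^\cX)^M$. There are finitely many flats. The \emph{level} of $E$ at a flat $A\subseteq F_E$ is
\[
\ell_A(E)=|E|-\dim A=\df(E)+\dim F_E-\dim A .
\]
Informally, $g$ performs a random walk along $F_E$ with steps of size $\eps$. The ensemble can change to $E'$ only near the flat $A=F_E\cap F_{E'}$, whose $\eps$-neighborhood in $G_E$ has posterior mass of order $\rho\eps^{\ell_A(E)}$.

\paragraph{The exponent:}
The \emph{symbols} at a flat $A$ are the ensembles $E$ with $A\subseteq F_E$, together with a barred copy $\bar E$ of every unbiased ensemble. Barred symbols have level $0$. The symbol $E$ stands for a position on $A$, and $\bar E$ for equilibrium on $F_E$. We generate symmetric \emph{links} between symbols, with costs in the well-ordered set $\{k+1-2^{-r}:k,r\in\mathbb Z_{\ge0}\}$, by four rules.
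\begin{description}
\item[Move.] Symbols $E\sim E'$ at $A$ are linked at $A$ with cost $\max\{\ell_A(E),\ell_A(E')\}$.
\item[Spread.] A symbol $E$ at $A$ is linked to $\bar E$ at $A$ with cost $\max\{\ell_A(E),\df(E)+2\}$.
\item[Chain.] Links at $A$ can be concatenated, at the larger of their costs. A cost can be raised. A link between two barred symbols holds at every flat.
\item[Restrict.] Let $v,w$ be linked at $A$ with cost $u$, and let both have level at most $\lfloor u\rfloor-1$ there. If a flat $A'$ is a hyperplane of $A$, then $v,w$ are linked at $A'$ with cost $(u+\lfloor u\rfloor+1)/2$.
\end{description}
A link of cost $u$ represents an effective conductance of $\rho\eps^u$. Let $u_A(v,w)$ be the least cost of a link, with $u_A(v,v)=0$. This is an ultrametric. On barred symbols it does not depend on $A$, and we drop the subscript. Define
\begin{equation}\label{eq:kappa}
\kappa=\max\Big\{1,\ \max_{E\text{ unbiased}}\frac{u(\bar E,\bar E_*)-\df(E)}2\Big\}.
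\end{equation}
Thus $\kappa$ depends only on $f_0$, $M$ and the set of allowed moves.

One more quantity controls the burn-in. Call a Grow move \emph{improving} if it changes the $L^2(\nu)$ projection of $f_0$ onto $V(E)$. Let $H_0$ be the least nonnegative integer such that, from every biased ensemble, an improving Grow becomes available after non-improving Grows that raise $\df$ by at most $H_0$ in total.

\begin{theorem}[Mixing time of BART]\label{thm:main}
For every $f_0$ and every $M\ge2$,
\[
n^{\kappa}\lesssim\tfit\lesssim n^{\kappa}
\qquad\text{and}\qquad
n^\kappa\lesssim\tcold\lesssim n^{\kappa}+n^{1+H_0/2}.
\]
\end{theorem}

To evaluate $\kappa$, consider paths of Grow and Prune moves through unbiased ensembles. Let $h(E)$ be the minimum, over such paths from $E$ to $E_*$, of the largest $\df$ on the path. Put $H=\max_E\{h(E)-\df(E)\}$, with the maximum over unbiased $E$.

\begin{theorem}[Value of the exponent]\label{thm:value}
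\
\begin{enumerate}
\item[(a)] Always $\kappa\le1+H/2$, $H\le N-\df_*$ and $H_0\le d-1$. In particular $\tcold\lesssim n^{(N+1)/2}$.
\item[(b)] If the only moves that change a tree are Grow and Prune, then $\kappa=1+H/2$.
\item[(c)] For Lebesgue almost every $f_0\in\R^\cX$ we have $H=H_0=0$, so $n\lesssim\tcold\lesssim n$.
\item[(d)] Let $E_0$ have $M_0$ trees and let $M\ge N+2M_0$. Then $\kappa=1$ for almost every $f_0\in V(E_0)$. This covers additive models, with $M_0=d$.
\end{enumerate}
\end{theorem}

Part (a) shows that the exponential bound of \citet{ronen22} does not extend to any sum of two or more trees. For part (b), note that the marginalized Grow/Prune chain on unbiased ensembles is a Metropolis chain with weights of order $\eps^{\df(E)}$. Its relaxation time is of order $n^{H/2}$ \citep{holley88}, so conditioning on leaf values costs a factor $n$. As a small example, take $f_0=x_1x_2$ on $\{0,1\}^2$. The two optimal spaces are spanned by $1$, $x_1x_2$ and one of $x_1,x_2$. Here $\kappa=3/2$ with Grow and Prune, and $\kappa=1$ once Swap is allowed.

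The proof goes through the Dirichlet form
\[
\Dir(\phi)=\sum_{j=0}^M\Dir_j(\phi),\qquad\Dir_j(\phi)=\langle\phi,(I-P_j)\phi\rangle_\pi,
\]
and inequalities of the form
\begin{equation}\label{eq:wpi}
\Var_\pi\phi\le t_*\Dir(\phi)+\delta\|\phi\|_\infty^2\qquad\text{for all bounded }\phi .
\end{equation}

\begin{lemma}[Poincar\'e inequality and mixing time]\label{lem:mix}
Suppose \eqref{eq:wpi} holds with $1\le t_*\le n^C$. If $\delta\le e^{-cn}$, then $\tfit\lesssim t_*$. There is a constant $C_0$ such that $\delta\le e^{-C_0n}$ implies $\tcold\lesssim t_*$.
\end{lemma}

Each of the four rules corresponds to an inequality between local averages of $\phi$. Combining these gives the next lemma.

\begin{lemma}[Links and Poincar\'e inequality]\label{lem:poin}
Inequality \eqref{eq:wpi} holds with $t_*\lesssim n^\kappa$ and $\delta\le e^{-cn}$. For every constant $C_0$, it also holds with $t_*\lesssim n^\kappa+n^{1+H_0/2}$ and $\delta\le e^{-C_0n}$.
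\end{lemma}

For the lower bound we use smoothed indicators in place of conductance, because most crossings of a bottleneck are undone at once.

\begin{lemma}[Bottlenecks and mixing time]\label{lem:slow}
If $n^{-C}\le\pi(\cA)\le\frac12$ and $\|\phi-1_\cA\|_{L^2(\pi)}^2=o(\pi(\cA))$, then $\tfit\ge\pi(\cA)/(L\,\Dir(\phi))$.
\end{lemma}

The last lemma shows that the four rules miss no faster route.

\begin{lemma}[Links and bottlenecks]\label{lem:test}
There are $\cA$ and $\phi$ as in Lemma~\ref{lem:slow} with $\Dir(\phi)\lesssim n^{-\kappa}\pi(\cA)$. If $\kappa>1$, the event $\cA$ depends only on the tree structures.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The exponents are finite by the combinatorial bounds in Theorem~\ref{thm:value}(a). Lemmas~\ref{lem:mix} and~\ref{lem:poin} give both upper bounds. Lemmas~\ref{lem:slow} and~\ref{lem:test} give $n^\kappa\lesssim\tfit$, and $\tfit\le\tcold$ by definition.
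\end{proof}

\section{Slow Mixing of the Regression Function}\label{sec:fun}

Different ensembles can represent the same function, so slow mixing of the state need not affect the output. We now give two examples in which it does. The features are binary, coded as $0$ and $1$, and divided into two groups $I$ and $J$. With $\be_j$ the $j$th unit vector, consider the event
\[
\cA_J=\{f(\be_j)=f(0)\text{ for all }j\in J\}.
\]
It says that no feature in $J$ has an effect on its own, and it depends only on $f$.

\subsection{Example 1: More trees and more chains}

Let $|I|=K\ge2$ and $|J|=K+1$. Let $\mathcal V$ be the space of functions that vanish whenever $x_I=0$ or $x_J=0$. Thus the response needs a factor from each group.

\begin{theorem}[A trap that pooling does not remove]\label{thm:pool}
Suppose the moves are among Grow, Prune, Change and Swap. For almost every $f_0\in\mathcal V$ and every $M\ge2$, we have $\pi(\cA_J)\to1$, and the following hold.
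\begin{enumerate}
\item[(a)] Let $t=o(n^{(K-1)/2})$. From some fitted state, with probability tending to $1$, none of the first $t$ draws lies in $\cA_J$. Hence $\kappa\ge(K-1)/2$.
\item[(b)] Let $t=o(n^{(K-M)/2})$. There are constants $c,t_0>0$ such that, from the default start, with probability at least $c$, no draw between sweeps $t_0$ and $t$ lies in $\cA_J$.
\end{enumerate}
\end{theorem}

The exponent in (a) does not depend on the number of trees. By (b), if these draws are pooled over any number of chains, the estimate of $\pi(\cA_J)$ has expectation at most $1-c$.

\subsection{Example 2: Better proposals and better initialization}

Let $|I|=|J|=K\ge2$ and $f_0(x)=\sum_{i\in I,j\in J}c_{ij}x_ix_j$.

\begin{theorem}[A bottleneck for all one-tree updates]\label{thm:any}
For almost every $(c_{ij})$ and every $M\ge K^2$, we have $c\le\pi(\cA_J)\le1-c$. Consider any chain that preserves $\pi$, starts from $\pi$, and changes the structure of at most one tree per step. If $t=o(n^{(K-1)/2})$, then with probability tending to $1$ the fraction of its first $t$ states that lie in $\cA_J$ is $o(1)$ or $1-o(1)$.
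\end{theorem}

This covers data-adaptive splits, tree rotations \citep{pratola16}, particle Gibbs \citep{laksh15} and the marginalized sampler. Independent chains disagree with probability bounded away from zero, and when they do, the Gelman--Rubin statistic of $1_{\cA_J}$ diverges.

\section{Discussion}

A sum of trees avoids the root bottleneck because one tree can hand its signal to another and then be pruned. The handover is diffusive and takes about $n$ sweeps. With Grow and Prune moves, each extra degree of freedom that must be held during the handover costs a further factor $\sqrt n$.

The results have limits. The grid and $M$ are fixed, and our constants can depend badly on both. In particular, the constant $c$ in Theorem~\ref{thm:pool}(b) may be very small. When $\kappa=1$, the lower bound uses a direction that $f$ does not identify, so $f$ itself may mix faster. In Section~\ref{sec:fun} the competing fits differ on the scale $n^{-1/2}$ of the posterior spread, so the failure concerns uncertainty quantification and not consistency.

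\paragraph{Future Directions:}
Our bounds on $\tcold$ match only when $1+H_0/2\le\kappa$. The exact burn-in time in the remaining cases, such as pure interactions of high order, is open. We also do not know whether the Restrict rule ever changes $\kappa$ for the standard four moves.

\appendix
\section{Appendix}
\subsection{Proof details for Section~\ref{sec:main}}

\subsubsection{Posterior estimates}

Let $\|v\|_n^2=\sum_x(n_x/n)v(x)^2$ and $s=\|\bar y-f\|_n^2$. Let $\beta(E)$ be the minimum of $s$ over $G_E$. Given $(E,g)$, the variance $\sigma^2$ is distributed as $(\mathrm{SS}+2b+ns)/\chi^2_{n+2a}$. After it is integrated out, the density of $(E,g)$ is proportional, up to bounded factors, to $e^{-U}$, where
\[
U=\frac{\|\Theta\|_2^2}{2\tau^2}+\Psi(s),\qquad\Psi(s)=\Big(\frac n2+a\Big)\log\Big(1+\frac{ns}{\mathrm{SS}+2b}\Big).
\]
By \eqref{eq:data}, $0\le\Psi'\le Cn$ and $\Psi(s)\ge cn\min\{s,1\}$. If $E$ is biased, then $s\ge c$. If $E$ is unbiased, then $\sqrt s+\eps\asymp\operatorname{dist}(g,F_E)+\eps$, and $F_E$ has codimension $\df(E)$ in $G_E$. Integration therefore gives
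\begin{equation}\label{eq:mass}
\pi(E,dg)\asymp\rho e^{-U}dg,\qquad\pi(E)\asymp\rho\eps^{\df(E)}\ \ (E\text{ unbiased}),\qquad\pi(E)\le e^{-cn}\ \ (E\text{ biased}),
\end{equation}
and, for all $\beta,r\ge0$,
\begin{equation}\label{eq:tail}
\pi(s\ge\beta,\ |g|\ge r)\le C\rho\,e^{-\Psi(\beta)-cr^2}.
\end{equation}
In particular, the states that are not fitted have mass at most $e^{-cL^2}$. By \eqref{eq:tail} and chi-square tail bounds, for each $C'$ there is a compact interval $\mathcal I\subset(0,\infty)$ with $\pi(\sigma^2\notin\mathcal I)\le e^{-C'n}$. Uniformly over $\sigma^2$ in a compact interval, the conditional posterior $\pi^\sigma$ satisfies \eqref{eq:mass} with $\Psi(s)$ replaced by $ns/(2\sigma^2)$.

\subsubsection{Proof of Lemma~\ref{lem:mix} (Poincar\'e inequality and mixing time)}

\textit{Step 1: Decay of densities.}
Norms are in $L^2(\pi)$. Each $P_j$ is reversible. It is a mixture of a conditional expectation, with weight at least $q_0$, and a reversible kernel. Hence $I+P_j\succeq q_0I$, and
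\begin{equation}\label{eq:drop}
\|\psi\|^2-\|P_j\psi\|^2\ge q_0\Dir_j(\psi),\qquad\|\psi-P_j\psi\|^2\le2\Dir_j(\psi).
\end{equation}
During a sweep a density $\psi=\psi^0$ evolves by $\psi^{j+1}=P_j\psi^j$. Let $\Delta=\|\psi^0\|^2-\|\psi^{M+1}\|^2$. By \eqref{eq:drop}, both $\Dir_j(\psi^j)$ and $\|\psi-\psi^j\|^2$ are at most $C\Delta$. Therefore $\Dir_j(\psi)\le2\Dir_j(\psi^j)+4\|\psi-\psi^j\|^2\le C\Delta$. Combining this with \eqref{eq:wpi}, a sub-probability density satisfies, after $t$ sweeps,
\begin{equation}\label{eq:decay}
\Var_\pi\psi_t\le e^{-ct/t_*}\|\psi_0\|_\infty+\delta\|\psi_0\|_\infty^2 .
\end{equation}

\textit{Step 2: One sweep.}
Put $\Lambda=(L^2+|g|)^2$, and start from a state with $s\le C$ and $\Lambda\lesssim1$. We discard events of probability at most $e^{-cL^2}$. This may be done at every sweep up to the horizon $nt_*$, at a total cost of $o(1)$.

The new $\sigma^2$ lies in a fixed compact interval. Let $r=\bar y-\sum_{i\ne j}g_i$ be the partial residual of tree $j$. Up to a term that does not depend on $T$, the log marginal likelihood of a tree $T$ is
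\[
-\frac n{2\sigma^2}\min_{v\in V(T)}\|r-v\|_n^2+O(L+|r|^2).
\]
So an accepted proposal raises this minimum by at most $C\Lambda/n$. The new $g_j$ is within $CL\eps$ of the least squares fit to $r$. Consequently a sweep raises $s$ by at most $C\Lambda/n$ and changes $g$ by at most $C$.

Call a sweep \emph{null} if every proposal is the current tree. This has conditional probability at least $q_0^M$. Up to errors $O(L\eps)$, a null sweep projects the residual successively onto the spaces $V(T_j)^\perp$. On $V(E)$ this product of projections has norm at most $1-c$, because its norm is less than $1$ for the limiting weights $\nu$. A null sweep thus gives
\begin{equation}\label{eq:null}
s'\le s-c\,(s-\beta(E))+C\Lambda/n .
\end{equation}

Each leaf value is drawn once per sweep, with conditional density at most $C/\eps$. Also $U\le\Psi(s)+C\Lambda$ after the sweep. By \eqref{eq:mass}, the law of the new $(E,g)$ has density at most
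\begin{equation}\label{eq:warm}
\exp\{\Psi(s)+C\Lambda\}
\end{equation}
relative to the posterior. The next sweep begins by redrawing $\sigma^2$, so this bound holds for the whole state at all later times. For a fitted start it is $e^{CL^4}$, and \eqref{eq:decay} gives $\tfit\le L^5t_*$.

For a cold start the bound is $e^{Cn}$. By \eqref{eq:tail}, $s$ then stays bounded up to the horizon. The remaining steps treat this case.

\textit{Step 3: The chain settles often.}
Call the finitely many numbers $\beta(E)$ \emph{plateaus}. A state is \emph{settled} at a plateau $\beta$ if $\beta\le s\le\beta+L^3\Lambda/n$. We claim that from any state with $\Lambda\lesssim1$ the chain settles within $L^2$ sweeps.

Suppose it does not. During these sweeps $\Lambda$ changes by a bounded factor. A sweep that crosses a plateau upward ends settled, so the largest plateau $\beta\le s$ is nonincreasing and takes boundedly many values. While it is constant, \eqref{eq:null} and $\beta(E)\le\beta$ show that null sweeps multiply $s-\beta$ by at most $1-c/2$. Other sweeps multiply it by at most $1+C/L^3$. Since $1/n\le s-\beta\le C$, there are at most $CL$ null sweeps. But outside an event of probability $e^{-cL^2}$ there are at least $cL^2$, a contradiction.

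\textit{Step 4: Leaf values stay small.}
Suppose $\Lambda\lesssim1$ up to the first time the chain settles at $\beta$, and let $\Lambda_\beta$ be its value at that time. By \eqref{eq:warm}, later laws have density at most $\exp\{\Psi(\beta)+CL^3\Lambda_\beta\}$. By \eqref{eq:tail}, every later state with $s\ge\beta$ has $|g|^2\le L^4\Lambda_\beta$. This includes every later state settled at $\beta$.

Settled times are at most $L^2+1$ apart, and $|g|$ grows by at most $C$ per sweep. So $\Lambda\lesssim1$ continues to hold until the chain first settles at a new plateau. By induction over the boundedly many plateaus, there is a constant $C_1$ such that $\Lambda\le L^{C_1}$ up to the horizon, with probability $1-o(1)$.

\textit{Step 5: Descent.}
Let $\theta=L^{C_1+4}$. Restart the clock when the chain first settles at $\beta$. By \eqref{eq:warm}, $\|\psi_0\|_\infty\le e^{\Psi(\beta)+\theta}\le e^{Cn}$. Choose $C_0$ so that the last term of \eqref{eq:decay} is $o(1)$.

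If $\Psi(\beta)\le3\theta$, the chain is within $o(1)$ of $\pi$ after $C\theta t_*$ sweeps. Otherwise, for $t\ge C\theta t_*$ we have $\|\psi_t\|^2\le3e^{\Psi(\beta)-3\theta}$. Cauchy--Schwarz and \eqref{eq:tail} then bound the probability that $s\ge\beta$ at time $t$ by $e^{-\theta}$. So the chain does not settle at $\beta$ again before the horizon.

Each plateau of the second kind is therefore used only during an interval of length $C\theta t_*$. By Step 3, a plateau of the first kind is reached in time $\lesssim t_*$ with probability $1-o(1)$. The strong Markov property gives $\tcold\lesssim t_*$. \qed

\subsubsection{Proof of Lemma~\ref{lem:poin} (Links and Poincar\'e inequality)}

\textit{Step 1: Reduction to a fixed variance.}
Consider the auxiliary chain that alternates exact draws of $(E,g)$ given $\sigma^2$ and of $\sigma^2$ given $(E,g)$. For any $\sigma^2$, the law $\pi^\sigma$ is the prior tilted by a decreasing function of $s$. So with probability at least $c$, the first draw has $s\le C$, the next variance lies in a fixed compact interval, and the next draw has $ns\le C$. Given $ns\le C$, the density of $\sigma^2$ on that interval is at least $c$ times its density for $s=0$.

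The reversible chain on $\sigma^2$ thus satisfies a two-step Doeblin condition, and has spectral gap at least $c$. Equivalently, the product of the two conditional expectations has norm at most $1-c$ on centered functions. Their sum then has norm at most $2-c$, which means
\[
\Var_\pi\phi\le C\{\Ex_\pi\Var(\phi\mid\sigma^2)+\Dir_0(\phi)\}.
\]
Variances outside $\mathcal I$ contribute at most $Ce^{-C'n}\|\phi\|_\infty^2$, with $C'$ as large as we wish. So it suffices to work under $\pi^\sigma$, uniformly over $\sigma^2\in\mathcal I$. Put
\[
\Gamma(X)=\sum_{j\ge1}\int(\phi(X')-\phi(X))^2P_j(X,dX'),\qquad\Dir^\sigma=\tfrac12\pi^\sigma(\Gamma).
\]
The posterior mean of $\Dir^\sigma$ is $\sum_{j\ge1}\Dir_j(\phi)$.

\textit{Step 2: A fixed ensemble.}
For every $E$,
\begin{equation}\label{eq:gauss}
\pi^\sigma(E)\Var_{\pi^\sigma}(\phi\mid E)\le Cn\Dir^\sigma .
\end{equation}
Indeed, $\Theta$ is Gaussian given $E$, with a precision matrix $B$ whose eigenvalues lie in $[c,Cn]$. After whitening, redrawing $g_j$ resamples the range of an orthogonal projection $\Pi_j$, and
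\[
\sum_j\Pi_j=B^{1/2}\operatorname{diag}(B_{jj}^{-1})B^{1/2}\succeq(c/n)I.
\]
On Hermite polynomials of degree $k\ge1$, this update acts as $(I-\Pi_j)^{\otimes k}\preceq(I-\Pi_j)\otimes I^{\otimes(k-1)}$. So the Dirichlet forms of the $M$ updates sum to at least $c/n$ times the variance. Each $P_j$ performs its update with probability at least $q_0$, which proves \eqref{eq:gauss}.

\textit{Step 3: Local averages.}
For $z\in F_E$, let $\phi_E(z)$ be the average of $\phi$ over the cube $\{g\in G_E:|g-z|\le\eps\}$. Let $\gamma_E(z)$ be the average of $\Gamma$ over the cube of radius $2\eps$. Let $\phi_{\bar E}$ be the constant $\pi^\sigma(\phi\mid E)$. Throughout, $z$ ranges over a fixed bounded set.

On the larger cube, the partial residual of tree $j$ is $z_j+O(\eps)$. Every $T$ with $z_j\in V(T)$ then has marginal likelihood $\asymp\eps^{|T|}$, up to a common factor. Its leaf values have conditional density at least $c\eps^{-|T|}$ within $2\eps$ of $z_j$. Suppose also that $|T|\le|T_j|$, and that $T$ equals $T_j$ or is a neighbor of it. Then $P_j$ dominates $c$ times the move to $T$ with uniform leaf values on this cube. It follows that
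\begin{align}
(\phi_E(z)-\phi_E(z'))^2&\le C\gamma_E(z)&&\text{if }z'\in F_E,\ |z-z'|\le\eps,\label{eq:step}\\
(\phi_E(z)-\phi_{E'}(z))^2&\le C\gamma_E(z)&&\text{if }E\sim E',\ |E'|\le|E|,\ z\in F_{E'}.\label{eq:jump}
\end{align}
For \eqref{eq:step}, bound the left side by $C$ times the variance of $\phi$ on the larger cube, and apply the Efron--Stein inequality to its $M$ blocks. For \eqref{eq:jump}, couple the two cubes so that the unchanged trees agree.

The density of $\pi^\sigma$ is at least $c\rho$ on these cubes. Hence, if a bounded random point $Z\in F_E$ falls in each cube of radius $2\eps$ with probability at most $p$, Fubini's theorem gives
\begin{equation}\label{eq:cong}
\Ex\gamma_E(Z)\le Cp\,\eps^{-|E|}\Dir^\sigma/\rho .
\end{equation}

\textit{Step 4: Links.}
We show that if $v,w$ are linked at $A$ with cost $u$, and $Z$ is uniform on any fixed ball of $A$, then
\begin{equation}\label{eq:link}
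\Ex(\phi_v(Z)-\phi_w(Z))^2\lesssim\eps^{-u}\Dir^\sigma/\rho .
\end{equation}
We use induction on the derivation of the link. Chain is the triangle inequality. Move follows from \eqref{eq:jump} and \eqref{eq:cong} with $p=C\eps^{\dim A}$.

For Spread, let $h$ be the codimension of $A$ in $F_E$. Let $W$ be independent of $Z$ and uniform on the unit ball of the $h$ normal directions. Put $Z_i=Z+i\eps W$ for $0\le i\le i_*=\lceil1/\eps\rceil$. Then \eqref{eq:cong} applies to $Z_i$ with $p=C\eps^{\dim A}(1+i)^{-h}$. By \eqref{eq:step} and Minkowski's inequality,
\[
\Ex(\phi_E(Z_0)-\phi_E(Z_{i_*}))^2\le C\Big(\sum_{i<i_*}(1+i)^{-h/2}\Big)^2\eps^{-\ell_A(E)}\Dir^\sigma/\rho\lesssim\eps^{-\ell_A(E)-(2-h)_+}\Dir^\sigma/\rho .
\]
Here $\ell_A(E)+(2-h)_+$ is the cost of the link. A uniform point of the cube around $Z_{i_*}$ has density at most $C\eps^{-\df(E)}$, and so has bounded density relative to $\pi^\sigma(\cdot\mid E)$. By \eqref{eq:gauss}, $\Ex(\phi_E(Z_{i_*})-\phi_{\bar E})^2\le C\eps^{-\df(E)-2}\Dir^\sigma/\rho$. This completes the case of Spread.

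For Restrict, let $k=\lfloor u\rfloor$ and let $Z$ be uniform on a ball of $A'$. Let $W$ be uniform on a unit segment normal to $A'$ in $A$, and put $Z_i=Z+i\eps W$ for $i\le i_*=\lceil\eps^{(k-1-u)/2}\rceil$. These points are bounded, since $u<k+1$. Both symbols have level at most $k$ at $A'$. The calculation above with $h=1$ bounds the mean squared change of $\phi_v$, and of $\phi_w$, between $Z_0$ and $Z_{i_*}$ by $Ci_*\eps^{-k}\Dir^\sigma/\rho$. The point $Z_{i_*}$ has density at most $C/(i_*\eps)$ on $A$. By induction,
\[
\Ex(\phi_v(Z_{i_*})-\phi_w(Z_{i_*}))^2\lesssim(i_*\eps)^{-1}\eps^{-u}\Dir^\sigma/\rho.
\]
Both bounds are $\lesssim\eps^{-(u+k+1)/2}\Dir^\sigma/\rho$, which proves \eqref{eq:link}.

By \eqref{eq:kappa}, \eqref{eq:mass} and \eqref{eq:link}, every unbiased $E$ satisfies
\begin{equation}\label{eq:means}
\pi^\sigma(E)(\phi_{\bar E}-\phi_{\bar E_*})^2\lesssim n^\kappa\Dir^\sigma .
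\end{equation}
Biased ensembles have mass at most $e^{-cn}$. So \eqref{eq:gauss} and \eqref{eq:means} bound $\pi^\sigma((\phi-\phi_{\bar E_*})^2)$ as required for the first assertion.

\textit{Step 5: Biased ensembles.}
Define $\phi_{\bar E}=\pi^\sigma(\phi\mid E)$ for biased $E$ too, and let $E\to E'$ be a Grow move.

Suppose first that it is not improving, and let $f_1$ be the common projection of $f_0$. The empirical projection $\tilde y$ of $\bar y$ onto $V(E')$ equals $f_1+O(\eps)$. On both ensembles, $s=\beta(E')+\|\tilde y-f\|_n^2$. Steps 3 and 4 therefore apply to this pair with $f_0$, $\bar y$, $\rho$ replaced by $f_1$, $\tilde y$, $\rho e^{-n\beta(E')/(2\sigma^2)}$. At the fibre of $E$, the rules Spread, Move and Spread link $\bar E$ to $\bar E'$ with cost $\df(E')+2$. Thus
\[
(\phi_{\bar E}-\phi_{\bar E'})^2\lesssim n\Dir^\sigma/\pi^\sigma(E'),\qquad\pi^\sigma(E')\asymp\eps^{\df(E')-\df(E)}\pi^\sigma(E).
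\]

Suppose next that the move is improving. Then $\beta(E')\le\beta(E)-c$, so $\pi^\sigma(E')\ge\pi^\sigma(E)$. With probability at least $c$ under $\pi^\sigma(\cdot\mid E)$, $g$ is bounded and $f$ is within $C\eps$ of the projection of $f_0$ onto $V(E)$. The split then raises the log marginal likelihood by at least $cn$, and is accepted. So a stationary update goes from $E$ to $E'$ with probability at least $c\pi^\sigma(E)$. The triangle inequality on this event, together with \eqref{eq:gauss} for $E$ and $E'$, gives
\[
(\phi_{\bar E}-\phi_{\bar E'})^2\le Cn\Dir^\sigma/\pi^\sigma(E).
\]

By the definition of $H_0$, a bounded sequence of Grows leads from any biased $E$ to an unbiased ensemble, through ensembles of mass at least $c\eps^{H_0}\pi^\sigma(E)$. The final ensemble has mass at least $\pi^\sigma(E)$. Summing along the sequence extends \eqref{eq:means} to all $E$, with $n^\kappa+n^{1+H_0/2}$ in place of $n^\kappa$. The only remaining error term is that of Step 1. \qed

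\subsubsection{Proof of Lemma~\ref{lem:slow} (Bottlenecks and mixing time)}

Evolve $\phi$ as a density through $t$ sweeps, writing $\psi^0=\phi$ and $\psi^{i+1}=P_{j_i}\psi^i$. Let $\psi$ be the result. By Cauchy--Schwarz and \eqref{eq:drop},
\[
\langle\phi,\phi-\psi\rangle=\sum_i\langle\phi,(I-P_{j_i})\psi^i\rangle\le(t\Dir(\phi))^{1/2}\Big(\sum_i\Dir_{j_i}(\psi^i)\Big)^{1/2}\le\|\phi\|\,(t\Dir(\phi)/q_0)^{1/2}.
\]
Also $\|\phi-\psi\|^2\le2\langle\phi,\phi-\psi\rangle$, since $\|\psi\|\le\|\phi\|$. For $t\le\pi(\cA)/(L\Dir(\phi))$, this is $o(\pi(\cA))$. The kernels are contractions, so the evolution of $1_\cA$ is also within squared distance $o(\pi(\cA))$ of $1_\cA$. Hence the chain started from $\pi(\cdot\mid\cA)$ is in $\cA$ at time $t$ with probability $1-o(1)$. This initial law gives mass $1-o(1)$ to fitted states. So from some fitted state the total variation distance at time $t$ is at least $\frac12-o(1)$. \qed

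\subsubsection{Proof of Lemma~\ref{lem:test} (Links and bottlenecks)}

Our test functions take values in $[0,1]$ and do not depend on $\sigma^2$. Up to an error $e^{-cL^2}$ in $\Dir(\phi)$, we need only consider updates between fitted states. Such an update changes one $g_j$, so $|g'-g|=|f'-f|\le2L\eps$.

\textit{Step 1: The case $\kappa=1$.}
Let $Y=g_1(x)$ for a fixed cell $x$. Adding a constant to $g_1$ and subtracting it from $g_2$ preserves the likelihood. Given $E$ and the orbit of $g$ under these shifts, $Y$ is Gaussian with variance $\tau^2/(|T_1|+|T_2|)$. So $Y$ has a bounded density. Let $\cA$ be the event that $Y$ is below its median. Let $\phi$ be $1_\cA$, interpolated linearly in $Y$ over an interval of length $1/L$. Then $\|\phi-1_\cA\|^2\le C/L$ and $\Dir(\phi)\lesssim\eps^2$, as required.

Now assume $\kappa>1$. Let $E_0$ attain the maximum in \eqref{eq:kappa}, put $\lambda=u(\bar E_0,\bar E_*)$, and let $k$ be the integer with $k<\lambda\le k+1$. Call an unbiased $E$ \emph{heavy} if $\df(E)\le k-2$. Since $\lambda>\df(E_0)+2$, both $E_0$ and $E_*$ are heavy. Put $\chi(E)=1\{u(\bar E,\bar E_0)<\lambda\}$. An \emph{anchor} at $A$ is a symbol of level at most $k-1$ there. All barred symbols are anchors.

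\textit{Step 2: Functions on flats.}
Let $\|\cdot\|_A$ be the Lebesgue $L^2$ norm on $A\cap\{|z|\le CL\}$. Let $\osc\varphi(z)$ be the largest value of $|\varphi(z')-\varphi(z)|$ over $z'$ in the domain of $\varphi$ with $|z'-z|\le CL\eps$. We construct continuous functions $\varphi_{A,v}:A\to[0,1]$, for all flats $A$ and symbols $v$ at $A$. For every choice of these constants $C$, they will satisfy:
\begin{enumerate}
\item[(i)] $\varphi_{A,\bar E}=\chi(E)$;
\item[(ii)] $\|\varphi_{A,v}-\varphi_{A,w}\|_A^2\lesssim\eps^{\lambda-\max\{k,u_A(v,w)\}}$;
\item[(iii)] $\|\osc\varphi_{A,v}\|_A^2\lesssim\eps^{\lambda-k+1}$;
\item[(iv)] $\|\varphi_{A,v}-\varphi_{A',v}\|_{A'}^2\lesssim\eps^{\lambda-k}$ if $v$ is an anchor at $A$ and the flat $A'$ is a hyperplane of $A$.
\end{enumerate}
Note that (ii) is trivial when $u_A(v,w)\ge\lambda$. We use induction on $\dim A$. If no flat is a hyperplane of $A$, take $\varphi_{A,v}=1\{u_A(v,\bar E_0)<\lambda\}$.

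Otherwise, we first treat the anchors. Let $\theta_1=k$, and let $\theta_2<\dots<\theta_p$ be the values of $u_A$ in $(k,\lambda)$. Put $\delta_0=0$ and $\delta_i=\eps^{(k+1-\theta_i)/2}$. For each $i$, the relation $u_A\le\theta_i$ partitions the anchors. Choose a representative of each class, barred if possible. Let $v_i$ represent the class of $v$, and let $v_0=v$. Let $\eta_i$ be $0$ on $[0,\delta_{i-1}]$, $1$ on $[\delta_i,\infty)$, and linear in between. Its slope is at most $2/\delta_i$.

Fix a flat $A'$ that is a hyperplane of $A$. For $z\in A$, let $z'$ be its projection onto $A'$ and $r$ its distance from $A'$. Define
\[
\zeta_v^{A'}(z)=\varphi_{A',v}(z')+\sum_{i=1}^p\eta_i(r)\big(\varphi_{A',v_i}-\varphi_{A',v_{i-1}}\big)(z').
\]
This interpolates between the values $\varphi_{A',v_i}(z')$, so it lies in $[0,1]$. It satisfies (i), because the representatives of a barred symbol are barred and have the same $\chi$.

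If two anchors are in the same class at $\theta_i$, Restrict links them at $A'$ with cost $(\theta_i+k+1)/2$. By (ii) at $A'$, the squared distance between their functions on $A'$ is
\begin{equation}\label{eq:trace}
\lesssim\eps^{\lambda-(\theta_i+k+1)/2}=\eps^{\lambda-k-1}\delta_i .
\end{equation}
Suppose $u_A(v,w)\le\theta_i$. Then $\zeta_v^{A'}=\zeta_w^{A'}$ for $r\ge\delta_i$, and for smaller $r$ both involve only members of this class. Their squared distance on $A$ is therefore $\lesssim\eps^{\lambda-k-1}\delta_i^2=\eps^{\lambda-\theta_i}$, which is (ii). For (iii), the variation in $z'$ is controlled by (iii) at $A'$. The variation of $\eta_i$ is $\lesssim\eps/\delta_i$ and vanishes for $r>2\delta_i$. By \eqref{eq:trace}, it contributes
\[
\lesssim(\eps/\delta_i)^2\cdot\delta_i\cdot\eps^{\lambda-k-1}\delta_i=\eps^{\lambda-k+1}.
\]

We now glue these functions over all such hyperplanes $A'$. Let $r_{A'}=\eps+\operatorname{dist}(z,A')$, let the weights $\omega_{A'}$ be proportional to $1/r_{A'}$ with sum $1$, and put
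\[
\varphi_{A,v}=\sum_{A'}\omega_{A'}\zeta_v^{A'}.
\]
This preserves (i) and (ii). Let $r_*$ be the second smallest of the $r_{A'}$, with $r_*=\infty$ if there is only one. Differentiation gives $|\nabla\omega_{A'}|\le C/r_*$, so $\osc\omega_{A'}\lesssim\eps/r_*$. On $A'$ we have $1-\omega_{A'}\le C\eps/r_*$. Distinct hyperplanes are parallel or meet in codimension two. Hence
\[
\|\eps/r_*\|_A^2\lesssim\eps^2,\qquad\|\eps/r_*\|_{A'}^2\lesssim\eps .
\]
Since $\lambda-k\le1$, these bounds give (iii) and (iv).

Finally, give each other symbol $v$ the function of its nearest anchor $\hat v$ in the ultrametric, breaking ties by a fixed order. If $u_A(v,w)<u_A(v,\hat v)$, then $v$ and $w$ have the same distances to all anchors, so $\hat v=\hat w$. Otherwise $u_A(\hat v,\hat w)\le u_A(v,w)$. So (ii) holds for all symbols, and the induction is complete.

\textit{Step 3: The test function.}
We define $\Phi_E$ on $F_E$ for unbiased $E$ with $\df(E)\le k$.
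\begin{itemize}
\item If $E$ is heavy, let $\Phi_E=\chi(E)$.
\item If $\df(E)=k$, let $\Phi_E=\varphi_{F_E,E}$.
\item If $\df(E)=k-1$, consider the component of $E$ under $\sim$ among the ensembles of level at most $k-1$ at $F_E$. Each member is heavy, or has $\df=k-1$ and the same fibre as $E$. If the component contains a heavy $E'$, let $\Phi_E=\chi(E')$. Otherwise let $\Phi_E=\varphi_{F_E,E'}$ for one fixed member $E'$ of the component.
\end{itemize}
In the last case, the barred copies of any two heavy members are linked with cost $k<\lambda$, so they have the same $\chi$. Let $\phi(E,g)$ be the value of $\Phi_E$ at the projection of $g$ onto $F_E$. Put $\phi=0$ on all other ensembles.

For every flat $A\subseteq F_E$ with $\ell_A(E)\le k$, we claim that
\begin{equation}\label{eq:close}
\|\Phi_E-\varphi_{A,E}\|_A^2+\|\osc\Phi_E\|_A^2\lesssim\eps^{\lambda-k}.
\end{equation}
For heavy $E$, this follows from Spread, (i) and (ii). If $\df(E)=k$, then $A=F_E$ and (iii) applies. If $\df(E)=k-1$, then $A$ is $F_E$ or a hyperplane of it. The moves within the component link $E$ to $E'$ at $A$ with cost $k$, and also to $\bar E'$ if $E'$ is heavy. So (i), (ii) and (iv) bound the first term. The second term is bounded by (iii). On a hyperplane this loses a factor $1/\eps$: the oscillation at $z\in A$ is at most twice the oscillation, with doubled radius, at any point within $\eps$ of $z$, and we average over the normal direction. This proves \eqref{eq:close}.

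\textit{Step 4: Its Dirichlet form.}
Consider a stationary update between fitted states $(E,g)$ and $(E',g')$. Then $E=E'$ or $E\sim E'$, and by reversibility we may assume $|E|\ge|E'|$. The point $g$ solves the linear equations defining $A=F_E\cap F_{E'}$ up to an error $CL\eps$. There are finitely many such systems, and they do not depend on $n$. So $A\neq\emptyset$, and both $g$ and $g'$ are within $CL\eps$ of the projection $z$ of $g$ onto $A$.

Let $\ell=\ell_A(E)\ge\ell_A(E')$. By \eqref{eq:mass}, on this event $z$ has density $\lesssim\rho\eps^\ell$ on $A\cap\{|z|\le CL\}$. There are three cases.
\begin{itemize}
\item If $\ell\ge k+1$, the contribution to $\Dir(\phi)$ is $\lesssim\rho\eps^{k+1}$.
\item If $\ell=k$, then $u_A(E,E')\le k$. By (ii) and \eqref{eq:close}, the contribution is $\lesssim\rho\eps^k\eps^{\lambda-k}$.
\item If $\ell\le k-1$, then either $\Phi_E$ and $\Phi_{E'}$ are the same constant, or they are the same function on $A=F_E=F_{E'}$ and $\ell=k-1$. By (iii), the contribution is $\lesssim\rho\eps^{k-1}\eps^{\lambda-k+1}$.
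\end{itemize}
Thus $\Dir(\phi)\lesssim\rho\eps^\lambda$.

The heavy ensembles with $\chi=1$ include $E_0$, and those with $\chi=0$ include $E_*$. Both sets therefore have mass at least $c\rho\eps^{\df(E_0)}$. Let $\cA$ be the one with smaller mass, and replace $\phi$ by $1-\phi$ if necessary. Then $\phi=1_\cA$ on heavy ensembles. The other ensembles have mass $O(\rho\eps^{k-1})=o(\pi(\cA))$. Finally, $\Dir(\phi)/\pi(\cA)\lesssim\eps^{\lambda-\df(E_0)}=n^{-\kappa}$. \qed

\subsubsection{Proof of Theorem~\ref{thm:value} (Value of the exponent)}

(a) Let $E\to E'$ be a Grow move between unbiased ensembles. At $A=F_E$ their levels are $\df(E)$ and $\df(E)+1$. Spread, Move and Spread give $u(\bar E,\bar E')\le\df(E')+2$. Hence $u(\bar E,\bar E_*)\le h(E)+2$ and $\kappa\le1+H/2$.

From any unbiased ensemble, grow the first tree until its leaves are single cells. Prune the second tree to its root and regrow it into a fixed tree with $N$ leaves. Then prune all the others. This connects all unbiased ensembles, so $H\le N-\df_*$.

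If $E$ is biased, its population residual is nonzero on some leaf of the first tree. The indicators of the intersections of this leaf with the orthants $\{x\le x'\}$ span all functions on the leaf. So one of them is not orthogonal to the residual. It can be made a leaf by at most $d$ Grows, one of which must be improving. Thus $H_0\le d-1$.

(b) Fix an integer $h$. Call two ensembles \emph{equivalent} if they are equal or are joined by a Grow/Prune path of unbiased ensembles with $\df\le h$. For $A\subseteq F_E$, let $E_A$ be obtained by removing from each tree $j$ the splits of those nodes on which $z_j$ is constant for all $z\in A$. Attach $E_A$ to the symbol $E$ at $A$, and attach $E$ to $\bar E$.

We claim that a link of cost less than $h+3$ joins symbols whose attached ensembles are equivalent. Only Spread introduces barred symbols, so each $\bar E$ in such a link has $\df(E)\le h$. Move preserves $E_A$. For Spread, pruning leads from $E$ to $E_A$ through unbiased ensembles with $\df\le h$. Chain is immediate. For Restrict, note that $E_{A'}=(E_A)_{A'}$. If the ensembles attached at $A$ have $\df\le h$, further pruning preserves their equivalence. Otherwise they are equal and both symbols are unbarred, so the ensembles attached at $A'$ are equal too. This proves the claim.

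Taking $h=h(E)-1$ gives $u(\bar E,\bar E_*)\ge h(E)+2$ for $E\ne E_*$. Together with (a), this gives $\kappa=1+H/2$.

(c) Outside finitely many proper subspaces, $f_0$ has different projections onto any two spaces $V(E)\subsetneq V(E')$. Then $\df_*=N$, so $H=0$. Every Grow that raises $\df$ is improving, so $H_0=0$.

(d) For almost every $f_0\in V(E_0)$, an ensemble is unbiased exactly when its space contains $V(E_0)$. Let $E_1$ be $E_0$ followed by trivial trees. Given an unbiased $E$, keep at most $N$ trees that span $V(E)$ and prune the rest. Grow a copy of $E_0$ in free positions beyond the first $M_0$, and prune the kept trees. Then grow $E_0$ in the first $M_0$ positions and prune the copy. This reaches $E_1$ without raising $\df$. The same holds from $E_*$, so $H=0$. \qed

\subsection{Proof details for Section~\ref{sec:fun}}

\subsubsection{Proof of Theorem~\ref{thm:pool} (A trap that pooling does not remove)}

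\textit{Step 1: The barrier.}
For almost every $f_0\in\mathcal V$, an ensemble is unbiased exactly when $\mathcal V\subseteq V(E)$. Let $S(E)$ be the set of features queried along the path of the point $0$ in some tree. If $i\in I$ and $j\in J$ are both outside $S(E)$, every function in $V(E)$ takes the same value at $0$ and at $\be_i+\be_j$. So an unbiased $E$ has $S(E)\supseteq I$ or $S(E)\supseteq J$.

For $v\in S(E)$, take the node that leaves the path of $0$ at a query of $v$. Among the points $0,\be_1,\dots,\be_d$, it contains only $\be_v$. Functions in $\mathcal V$ vanish at all these points. Hence, for unbiased $E$,
\[
\df(E)\ge\dim\mathcal V+1+|S(E)|.
\]
Let $T_I$ be the tree that queries the features of $I$ until it finds a $1$, then those of $J$ until it finds a $1$, and then splits into single cells. It stops if either search fails. It has $\dim\mathcal V+1+K$ leaves, and $V(T_I)\supseteq\mathcal V$. So $\df_*=\dim\mathcal V+1+K$, and all unbiased ensembles with $\df=\df_*$ have $S(E)=I$. These ensembles satisfy $\cA_J$, so $\pi(\cA_J)\to1$ by \eqref{eq:mass}.

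Let $\mathcal B=\{S(E)\supseteq J\}$. On $\mathcal B$ some tree separates $\be_j$ from $0$, so $\pi(\mathcal B\cap\cA_J)=0$. The path of $0$ always follows the leftmost nodes, so each of the four moves removes at most one feature from $S(E)$. The first ensemble outside $\mathcal B$ is therefore biased or has $|S(E)|\ge2K$. By \eqref{eq:mass}, such ensembles have total mass at most $C\eps^K$. Consequently, a law supported on $\mathcal B$ with density at most $C\eps^{-r}$ relative to $\pi$ produces a draw in $\cA_J$ within $t$ sweeps with probability at most $Ct\eps^{K-r}$.

\textit{Step 2: The two starts.}
Define $T_J$ by exchanging the roles of $I$ and $J$, and let $E_J$ be $T_J$ followed by trivial trees. Then $E_J\in\mathcal B$, $\df(E_J)=\df_*+1$ and $|E_J|=\df_*+M$. For (a), start from $\pi(\cdot\mid E_J)$, which has $r=1$ and gives mass $1-o(1)$ to fitted states.

For (b), every internal node of $T_J$ contains a cell whose indicator lies in $\mathcal V$. So for almost every $f_0\in\mathcal V$, its two children have different $\nu$-means. Let $t_0=|T_J|-1$. With probability at least $c$, the first $t_0$ sweeps propose the splits of $T_J$ in order for the first tree, and no change for the other trees. Each split raises the log marginal likelihood by at least $cn$, and is accepted with probability $1-o(1)$.

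Thus, with probability at least $c$, the chain is at $E_J$ after $t_0$ sweeps, with $|g|\le C$, $|f-f_0|\le C\eps$ and $\sigma^2\asymp1$. On this event the leaf values have Lebesgue density at most $C\eps^{-|E_J|}$, while the posterior density is at least $c\rho$. The next sweep redraws $\sigma^2$, so Step 1 applies with $r=M$. \qed

\subsubsection{Proof of Theorem~\ref{thm:any} (A bottleneck for all one-tree updates)}

For almost every $(c_{ij})$, an ensemble is unbiased exactly when $V(E)$ contains all $K^2$ products $x_ix_j$. Fix such an $E$. Call a feature a \emph{root} if some tree splits on it first. Let $\alpha_I$ and $\alpha_J$ count the non-roots in $I$ and $J$.

Associate with each node the set of features queried on the way to it. Let $\mathcal F$ be the family of these sets that have size at least $3$. The indicator of a node is a multilinear polynomial whose leading monomial is the product of its features. Polynomials with distinct leading monomials are linearly independent, so
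\begin{equation}\label{eq:count}
\df(E)\ge1+K^2+(2K-\alpha_I-\alpha_J)+|\mathcal F| .
\end{equation}

We claim that $|\mathcal F|\ge\alpha_J$ if $\alpha_I\ge1$. Give each set in $\mathcal F$ of size at least $4$ a parent in $\mathcal F$, obtained by deleting one feature. Each component of the resulting forest descends from a set of size $3$, which contains a root. So a component with $p$ sets involves at most $p+1$ non-roots.

Fix a non-root $i\in I$. For each non-root $j\in J$, some node involves both $i$ and $j$, because $x_ix_j\in V(E)$. Its set also contains a root, so it belongs to $\mathcal F$. A component with $p$ sets that involves $i$ accounts for at most $p$ such features $j$. This proves the claim. The same holds with $I$ and $J$ exchanged.

If $\alpha_I,\alpha_J\ge1$, then \eqref{eq:count} gives
\[
\df(E)\ge1+K^2+2K-\min\{\alpha_I,\alpha_J\}>1+K^2+K,
\]
since some feature is a root. Otherwise there are at least $K$ roots. The value $1+K^2+K$ is attained by $K^2$ trees of depth two, with all roots in $I$ or all roots in $J$. So $\df_*=1+K^2+K$. The optimal spaces are spanned by $1$, the products, and either $\{x_i\}_{i\in I}$ or $\{x_j\}_{j\in J}$. The event $\cA_J$ holds on the first space and has probability zero on the second. By \eqref{eq:mass}, each space has posterior probability at least $c$.

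The same bounds show that $\alpha_I=1$ implies $\df(E)\ge\df_*+K-1$ for unbiased $E$. So $\pi(\alpha_I=1)\le C\eps^{K-1}$, and with probability $1-o(1)$ this event does not occur in the first $t$ steps. A step changes $\alpha_I$ by at most one. Hence $1\{\alpha_I=0\}$ is constant along the run. It agrees almost surely with $1_{\cA_J}$ on optimal ensembles, and the expected fraction of steps spent elsewhere is $O(\eps)$. Markov's inequality completes the proof. \qed

\end{document}
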